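\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\title{Differentially Private Euclidean Distance Approximation\\ for Every Neighboring Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties hold vectors in $\R^d$ and want to publish an estimate of their Euclidean distance under differential privacy. When neighboring inputs differ by a vector in the $\ell_1$-ball, Stausholm (PODS 2021) showed that a public random linear map followed by Laplacian noise gives an error independent of $d$. We study the case where neighbors differ by a vector in an arbitrary symmetric convex body $K$, as happens for user-level and metric privacy.

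We prove that linear maps with Laplacian noise are universal. Suppose that some private protocol, possibly nonlinear and interactive, uses $k$ bits to tell distance $r/D$ from distance $r$. Then a linear sketch with $O(1)$ rows and Laplacian noise estimates all distances with approximation factor $O(\sqrt kD)$ and additive error $O(r\log(2kD))$, for the same privacy parameter. No constant depends on $K$ or $d$. This gives a geometric characterization of the best additive error for sketches of constant size and constant approximation.

For protocols of unlimited size, we determine the smallest distance, in any norm, that can be distinguished from zero under pure $\eps$-differential privacy. It is $\Theta(\pi_1/\eps)$, where $\pi_1$ is the absolutely summing norm of Grothendieck and Pietsch, and two bits per party suffice. Tight bounds follow for all sign-symmetric bodies, for second moment matrices and for marginals.
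\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss Lemma \cite{JL} lets parties who never meet compare their data. They agree on a random matrix $S$, each party publishes $Sx$ for its own input $x$, and anyone can then estimate $\|x-y\|_2$. If the inputs are sensitive, the parties publish $Sx+\eta$ instead, with enough noise $\eta$ to ensure differential privacy \cite{DMNS}. This approach was introduced by Kenthapadi et al.~\cite{KKMM} with Gaussian noise, and was extended to pure privacy by Stausholm \cite{Sta}.

Both works protect changes of $\ell_1$-norm at most 1, and \cite{Sta} explicitly sets aside more general user-level privacy. In many applications one person can change the input in other ways. A user may contribute to many counters, add a vector clipped in $\ell_2$-norm, or add a rank-one term to a matrix. We describe the protected changes by a symmetric convex body $K\subset\R^d$. A curator who sees both inputs needs only noise of size $\max_{v\in K}\|v\|_2/\eps$. Without a curator, two questions arise. \emph{How does the best possible error depend on $K$?} And \emph{can anything do better than a linear map followed by noise?}

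\subsection{Linear Sketches with Laplacian Noise}
The \emph{sensitivity} of a matrix $S$ is $\Delta_K(S)=\max_{v\in K}\|Sv\|_1$. For a single row $\varphi$ it equals $\max_{v\in K}|\ip\varphi v|$. A \emph{linear Laplace sketch} consists of a public random $n\times d$-matrix $S$ and the message $Sx+\eta$, where $\eta\sim\Lap(b)^n$ and $b\ge\Delta_K(S)/\eps$. It is $\eps$-differentially private for every realization of $S$.

\begin{theorem}[\cite{Sta}]\label{thm:sta}
Let $K$ be the $\ell_1$-ball, and let $S$ be the transform of Kane \& Nelson \cite{KN} with $n$ rows and $s$ non-zero entries per column. The linear Laplace sketch with $b=\sqrt s/\eps$ has an unbiased estimator for $\|x-y\|_2^2$ with variance at most
\[
\frac2n\|x-y\|_2^4+O\Big(\frac{s}{\eps^2}\|x-y\|_2^2+\frac{s^2n}{\eps^4}\Big).
\]
\end{theorem}

We call $\hat E$ a \emph{$(D,A)$-estimate} if, for all $x$ and $y$, with probability at least $2/3$,
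\[
\|x-y\|\le\hat E\le D\|x-y\|+A.
\]
The norm is Euclidean unless we name another one. With $s$ and $n$ constant, Theorem \ref{thm:sta} gives an $(O(1),O(1/\eps))$-estimate. Our lower bounds apply to an easier task. In the problem $\Gap(r_0,r)$, one must accept if $\|x-y\|\le r_0$ and reject if $\|x-y\|\ge r$, in each case with probability at least $2/3$.

\begin{note}\label{note:gap}
A $(D,A)$-estimate solves $\Gap(A/D,3A)$: accept if $\hat E\le2A$.
\end{note}

\subsection{New Contributions}
We compare linear Laplace sketches with arbitrary two-party protocols that use a public random seed and have a public output. A protocol has \emph{size} $k$ if it communicates $k$ bits. As in \cite{Sta}, privacy must hold for every value of the seed. Section \ref{sec:prelim} gives the formal definitions. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $K\subset\R^d$ be a symmetric convex body, and let $0<\eps\le1/20$, $D>1$ and $r>0$. Suppose that a protocol of size $k$ solves $\Gap(r/D,r)$ and is $(\eps,\delta)$-differentially private, where $0\le\delta\le\eps2^{-k}/100$. Then for every $0<\beta<1/2$ there is a linear Laplace sketch with an estimator $\hat E$ such that:
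\begin{enumerate}
\item The sketch is $\eps$-differentially private for every realization of $S$.
\item For all $x,y\in\R^d$, with probability at least $1-\beta$,
\[
\|x-y\|_2\le\hat E\le O(\sqrt kD)\,\|x-y\|_2+O\big(r\log(2kD)\log(1/\beta)\big).
\]
\item The matrix $S$ has $O(\log(1/\beta))$ rows. Given $S$, an update to a coordinate of $x$ takes time $O(\log(1/\beta))$.
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

The proof passes through a geometric quantity that determines the error.

\begin{definition}\label{def:lambda}
A random vector $\varphi\in\R^d$ \emph{dominates} a norm $Y$ if $\E|\ip\varphi z|\ge\|z\|_Y$ for all $z$. It is \emph{$\kappa$-length preserving} if it dominates the Euclidean norm and $\E\ip\varphi z^2\le\kappa^2\|z\|_2^2$ for all $z$.

Let $\pi_1(K,Y)$ be the least $R$ for which some $\varphi$ with $\Delta_K(\varphi)\le R$ almost surely dominates $Y$. Let $\lambda_\kappa(K)$ be the least $R$ for which some such $\varphi$ is $\kappa$-length preserving, or $\infty$ if there is none.
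\end{definition}

\begin{theorem}\label{thm:lambda}
Let $K$ be a symmetric convex body and let $0<\eps\le1/20$.
\begin{enumerate}
\item Every protocol as in Theorem \ref{thm:main} has $r\ge\lambda_\kappa(K)/(16\eps)$ for $\kappa=120\sqrt kD$.
\item If $\lambda_\kappa(K)$ is finite, an $\eps$-differentially private sketch with two bits per party solves $\Gap(r/(100\kappa),r)$ for $r=400\lambda_\kappa(K)/\eps$.
\end{enumerate}
\end{theorem}

Thus a family of bodies admits private protocols of constant size for a constant-factor gap at distance $O(r)$ if and only if $\lambda_\kappa(K)=O(\eps r)$ for some constant $\kappa$. When the near case is $x=y$, we obtain a characterization that holds for every norm and in which size plays no role.

\begin{theorem}\label{thm:pi}
Let $K$ be a symmetric convex body, let $Y$ be any norm on $\R^d$ and let $0<\eps\le1/20$. Consider $\Gap(0,r)$ in the norm $Y$.
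\begin{enumerate}
\item Every $\eps$-differentially private protocol for it, of any size, has $r\ge\pi_1(K,Y)/(8\eps)$.
\item An $\eps$-differentially private sketch with two bits per party solves it for $r=400\,\pi_1(K,Y)/\eps$.
\end{enumerate}
\end{theorem}

For many bodies the two quantities agree up to a constant, and then the optimal error is settled for all sizes at once.

\begin{corollary}\label{cor:table}
Let $0<\eps\le1/20$. For each body below, a linear Laplace sketch with $O(1)$ rows gives an $(O(1),O(A_K/\eps))$-estimate. Every $\eps$-differentially private protocol giving a $(D,A)$-estimate has $A=\Omega(A_K/\eps)$, regardless of its size and of $D$.
\begin{center}\upshape
\begin{tabular}{lcc}
\hline
Body $K$ & $A_K$ & Curator\\\hline
Any body invariant under sign changes of coordinates & $\max_{v\in K}\|v\|_1$ & $\max_{v\in K}\|v\|_2$\\
\quad the $\ell_p$-ball, $1\le p\le2$ & $d^{1-1/p}$ & $1$\\
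\quad $\{v:\|v\|_\infty\le1,\ \|v\|_1\le T\}$ for an integer $1\le T\le d$ & $T$ & $\sqrt T$\\
Symmetric $m\times m$-matrices of nuclear norm at most 1 & $\sqrt m$ & $1$\\
$\operatorname{conv}\{a_1\otimes\dots\otimes a_t:a_i\in\{\pm1\}^m\}$ for constant $t$ & $m^{(t+1)/2}$ & $m^{t/2}$\\\hline
\end{tabular}
\end{center}
\end{corollary}

The last column is $\eps$ times the noise a curator would add. The last two rows model second moment matrices of unit vectors and tables of $t$-way marginals. In relation to \cite{Sta}, these results show the following.
\begin{itemize}
\item The method of \cite{Sta} extends to every $K$, provided that the distribution of $S$ is chosen to fit $K$. Standard Gaussian rows can lose a polynomial factor (Note \ref{note:gauss}).
\item For sign-symmetric bodies, it is optimal to enclose $K$ in an $\ell_1$-ball and apply Theorem \ref{thm:sta}. Among these bodies, only subsets of a bounded $\ell_1$-ball admit dimension-free error.
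\item Whether Laplacian or Gaussian noise is better is a central question in \cite{KKMM,Sta}. For protocols with at most $\log_2(\eps/(100\delta))$ bits, no approximately private mechanism beats Laplacian noise by more than the factors in Theorem \ref{thm:main}.
\end{itemize}

The idea of the proof is to use the gradient of the log-likelihood of a transcript as a row of $S$. Privacy bounds the sensitivity of this row. Correctness on far pairs makes it dominate the norm. Correctness on near pairs lets us perturb the inputs by Gaussian noise, and after this perturbation a short transcript has a gradient with small second moment.

Theorem \ref{thm:main} does not preserve the approximation factor, and its matrix distribution need not be efficiently samplable for a general $K$. The lower bounds use that the inputs range over all of $\R^d$. We prove them in Section \ref{sec:tech} and give the two sketches in Sections \ref{sec:hyper} and \ref{sec:linear}. Section \ref{sec:compare} proves Corollary \ref{cor:table}. It also shows that $\kappa$ in Theorem \ref{thm:lambda} must grow polynomially with $k$, that large sketches do benefit from $\delta>0$, and that Theorem \ref{thm:main} fails for $\ell_1$-distance.

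\section{Related Work}
\subsection{Private Random Projections}
Besides \cite{KKMM,Sta}, noisy linear sketches with a public matrix are analyzed by Pagh \& Thorup \cite{PT} and Zhao et al.~\cite{Zhao}. Blocki et al.~\cite{BBDS} obtain privacy from a secret matrix, which is not available when different parties must use the same one. Taking $K$ to be the unit ball of the norm being estimated corresponds to metric privacy \cite{CABP}. Fernandes et al.~\cite{FKM} study locality-sensitive hashing under that notion. These works give constructions. We do not know of an earlier characterization of the optimal sketching error for a general body $K$.

\subsection{Geometry of Private Query Release}
Hardt \& Talwar \cite{HT} and Nikolov et al.~\cite{NTZ} relate the error of releasing an entire vector to the geometry of $K$. Edmonds et al.~\cite{ENU} give such results for the local model in terms of factorization norms, and Nikolov \cite{Nik} uses random projections for query release. Comparing two vectors can be much easier than releasing one, and it is governed by different invariants. For the $\ell_1$-ball the two errors are of order $1/\eps$ and $\sqrt d/\eps$.

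\subsection{From Sketches to Linear Maps}
Li et al.~\cite{LNW} show that turnstile streaming algorithms can, under certain conditions, be made linear. Closest in spirit to Theorem \ref{thm:main} is the work of Andoni et al.~\cite{AKR}. They show that a norm with a $k$-bit sketch of approximation $D$ embeds linearly into $\ell_{1-\gamma}$ with distortion $O(kD/\gamma)$, for $0<\gamma<1/3$. Neither result controls the sensitivity of the linear map. For Euclidean distance good linear maps are already known, and sensitivity is the whole difficulty.

\subsection{Lower Bounds}
McGregor et al.~\cite{MMP} and Haitner et al.~\cite{HMST} prove two-party lower bounds for inner product and Hamming distance when single bits are protected. These concern estimates that are far more precise than a constant factor.

Our proofs combine several known tools. Lemma \ref{lem:rect} is a form of the cut-and-paste argument of Bar-Yossef et al.~\cite{BJKS}. Lemma \ref{lem:level} is the Gaussian level-one inequality, and Barnes et al.~\cite{BHO} use such estimates to bound the Fisher information of $k$-bit messages. Differentiating a Lipschitz map to get a linear one is classical; see Farmer \& Johnson \cite{FJ} for its use with summing norms.

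\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Throughout, $K=-K$ is compact and convex with non-empty interior, and $\|\cdot\|_K$ is the norm with unit ball $K$. We write $z=x-y$ when $x$ and $y$ are the inputs. The distribution $\Lap(b)$ has density $e^{-|t|/b}/(2b)$.

\subsection{Protocols}
One party holds $x$ and the other holds $y$. They have private coins and a public seed that is independent of the inputs. The \emph{view} $\tau$ consists of the seed and the transcript, and the output is a function of the view. A \emph{sketch} is a protocol in which each party sends one message that depends only on the seed and on its own input and coins.

We use only the rectangle property of protocols: with respect to some probability measure $Q$, the view has a density
\begin{equation}\label{eq:rect}
p_{x,y}(\tau)=a_x(\tau)\,b_y(\tau),
\end{equation}
where $a$ and $b$ are non-negative and jointly measurable. This covers all protocols that exchange finite strings, and all sketches whose messages have densities.

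A protocol has \emph{size} $k\ge1$ if there are at most $2^k$ transcripts for each seed. In that case we take $Q$ to be the product of the seed distribution and the uniform distribution on $2^k$ labels, so that $p_{x,y}\le2^k$.

\subsection{Differential Privacy}
\begin{definition}[\cite{DMNS,DR}]
Vectors $x$ and $x'$ are \emph{neighboring} if $x-x'\in K$. A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal M(x)\in U]\le e^\eps\Pr[\mathcal M(x')\in U]+\delta$ for all neighboring $x,x'$ and all events $U$. We omit $\delta$ when it is 0.
\end{definition}

A protocol is private if, for every seed, its transcript is private as a function of $x$ for each fixed $y$, and as a function of $y$ for each fixed $x$.

\begin{lemma}[Laplace Mechanism \cite{DMNS}]\label{lem:lap}
If $F:\R^d\to\R^n$ satisfies $\|F(x)-F(x')\|_1\le\eps b$ for all neighboring $x,x'$, then $F(x)+\eta$ with $\eta\sim\Lap(b)^n$ is $\eps$-differentially private.
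\end{lemma}

\begin{note}
Lower bounds for the gap problem need some upper bound on $\eps$. When $\eps$ is a large constant, randomized response applied to a constant-size non-private sketch solves the problem at any scale.
\end{note}

\subsection{The Absolutely Summing Norm}
The minima in Definition \ref{def:lambda} are attained, because the probability measures on a compact set form a weakly compact set. Clearly $\lambda_\kappa(K)\ge\pi_1(K,\ell_2)$, and $\lambda_\kappa(K)$ is non-increasing in $\kappa$.

By Pietsch's domination theorem \cite{Pie,DJT}, $\pi_1(K,Y)$ is the least $R$ such that
\[
\sum_i\|z_i\|_Y\le R\max_{\sigma_i=\pm1}\Big\|\sum_i\sigma_iz_i\Big\|_K
\]
for all finite sequences $(z_i)$. This is the absolutely summing norm of the identity map from $(\R^d,\|\cdot\|_K)$ to $Y$. Our proofs use only Definition \ref{def:lambda}.

\section{Technical Results}\label{sec:tech}
We prove four lemmas and then derive both lower bounds from them. Privacy constrains only steps of length one, so we first replace the densities by functions whose logarithms are Lipschitz. For $u=(x,y)$, write $\|u\|=\max\{\|x\|_K,\|y\|_K\}$.

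\begin{lemma}\label{lem:reg}
Let $\eps\le1/20$. Consider a protocol that is either $\eps$-differentially private, or of size $k$ and $(\eps,\delta)$-differentially private with $\delta\le\eps2^{-k}/100$. There is a measurable function $q_u(\tau)>0$ such that
\begin{enumerate}
\item $q_u(\tau)\le e^{2\eps\|u-u'\|}q_{u'}(\tau)$ for all $u,u'$ and $\tau$;
\item $\int|q_u-p_u|\,dQ\le0.12$ for all $u$;
\item $q_u\le2^k+0.01$ if the protocol has size $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p^+_u=p_u+0.01$. Suppose $w$ is obtained from $u$ by replacing one party's input with a neighbor. Under either hypothesis, $p_u\le e^\eps p_w+\eps/100$ almost everywhere, and so $p^+_u\le e^\eps p^+_w$. Chaining these steps gives, for arbitrary $u$ and $w$,
\begin{equation}\label{eq:group}
p^+_u\le e^{2\eps\lceil\|u-w\|\rceil}p^+_w\qquad\text{almost everywhere.}
\end{equation}
Define
\[
q_u(\tau)=\sup_{w\in\mathbb Q^{2d}}e^{-2\eps\|u-w\|}p^+_w(\tau).
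\]
Item 1 follows from the triangle inequality, and item 3 is immediate. Fix $u$. By (\ref{eq:group}) we have $q_u\le e^{2\eps}p_u^+$ almost everywhere. Letting $w\to u$ in the supremum, we also get $q_u\ge e^{-2\eps}p^+_u$ almost everywhere. Hence
\[
\int|q_u-p_u|\,dQ\le1.01(e^{2\eps}-1)+0.01\le0.12.
\]
The set of $\tau$ with $q_u(\tau)=\infty$ is null and does not depend on $u$. On this set we redefine $q_u=1$.
\end{proof}

The next lemma lets us restrict attention to runs in which both parties have the same input.

\begin{lemma}\label{lem:rect}
Suppose that the densities satisfy (\ref{eq:rect}). If $(x,x)$ and $(y,y)$ are accepted with probability at least $0.64$, and $(x,y)$ and $(y,x)$ with probability at most $0.36$, then $\int|p_{x,x}-p_{y,y}|\,dQ\ge0.56$.
\end{lemma}
\begin{proof}
By (\ref{eq:rect}), $p_{x,y}+p_{y,x}\ge2\sqrt{p_{x,x}p_{y,y}}\ge2\min\{p_{x,x},p_{y,y}\}$. Therefore
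\[
|p_{x,x}-p_{y,y}|\ge p_{x,x}+p_{y,y}-p_{x,y}-p_{y,x}.
\]
Integrate over the accepting views.
\end{proof}

We now extract a single random vector that works for all directions.

\begin{lemma}\label{lem:grad}
Let $Y$ be a norm, let $\rho>0$, and let $f_x(\tau)>0$ be measurable. Suppose that for all $x,x'\in\R^d$ and all $z$ with $\|z\|_Y=\rho$,
\[
f_x\le e^{2\eps\|x-x'\|_K}f_{x'},\qquad\int f_x\,dQ\le1.12,\qquad\int|f_{x+z}-f_x|\,dQ\ge0.32.
\]
Let $B$ be a sufficiently large ball of $Y$, and draw $(x,\tau)$ with density proportional to $1[x\in B]f_x(\tau)$. Then $\varphi=\nabla_x\ln f_x(\tau)$ satisfies $\Delta_K(\varphi)\le2\eps$ almost surely, and
\[
\E|\ip\varphi z|\ge\frac{\|z\|_Y}{4\rho}\qquad\text{for all }z\in\R^d.
\]
\end{lemma}
\begin{proof}
For each $\tau$, the function $x\mapsto\ln f_x(\tau)$ is $2\eps$-Lipschitz in $\|\cdot\|_K$. Its gradient therefore exists almost everywhere and has sensitivity at most $2\eps$.

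Let $B$ have radius $L$, and let $B'$ be the concentric ball of radius $L-\rho$. Choose $L$ so that $\vol B'\ge0.9\vol B$. Let $\|z\|_Y=\rho$. Since $B'+tz\subset B$ for $0\le t\le1$,
\[
0.32\vol B'\le\int\!\!\int_{B'}|f_{x+z}-f_x|\,dx\,dQ
\le\int\!\!\int_0^1\!\!\int_{B'}|\ip{\nabla f_{x+tz}}z|\,dx\,dt\,dQ
\le\int\!\!\int_B|\ip{\nabla\ln f_x}z|\,f_x\,dx\,dQ.
\]
The normalizing constant is at most $1.12\vol B$, so $\E|\ip\varphi z|\ge0.32\cdot0.9/1.12\ge1/4$. The claim for other $z$ follows by scaling.
\end{proof}

\begin{lemma}\label{lem:level}
Let $g$ be a standard Gaussian vector and let $0<q(g)\le M$. Put $f=\E[q(g)]$ and $v=\E[g\,q(g)]/f$. Then $\|v\|_2^2\le2\ln(M/f)$.
\end{lemma}
\begin{proof}
Apply Jensen's inequality to the Gaussian measure reweighted by $q/f$. This gives
\[
e^{\|v\|_2^2}\le\E[e^{\ip vg}q(g)]/f\le(M/f)\,e^{\|v\|_2^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pi}, item 1]
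Let $f_x=q_{x,x}$, with $q$ from Lemma \ref{lem:reg}. If $\|z\|_Y=r$, then Lemmas \ref{lem:reg} and \ref{lem:rect} give $\int|f_{x+z}-f_x|\,dQ\ge0.56-2\cdot0.12=0.32$. So Lemma \ref{lem:grad} applies with $\rho=r$. The vector $4r\varphi$ dominates $Y$ and has sensitivity at most $8\eps r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lambda}, item 1]
Let $\mathcal H$ be the set of matrices $\E[\psi\psi^\top]$, where $\psi$ ranges over the random vectors that dominate the Euclidean norm and have $\Delta_K(\psi)\le16\eps r$ almost surely. This set is convex and compact. We show that
\begin{equation}\label{eq:goal}
\min_{H\in\mathcal H}\tr(WH)\le12800\,kD^2
\end{equation}
for every positive definite $W$ of trace 1. By continuity, (\ref{eq:goal}) then holds for all positive semidefinite $W$ of trace 1. The minimax theorem gives one $H\in\mathcal H$ whose largest eigenvalue is at most $12800\,kD^2\le\kappa^2$. The corresponding $\psi$ is $\kappa$-length preserving, which proves the claim.

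\emph{Perturbing the inputs.} Fix $W$. Put $r_0=r/D$ and $\Sigma=r_0^2W/50$, and let $g,g'$ be independent standard Gaussian vectors in $\R^d$. Define
\[
\bar p_{x,y}=\E\big[p_{x+\Sigma^{1/2}g,\;y+\Sigma^{1/2}g'}\big],\qquad
f_x=\E\big[q_{x+\Sigma^{1/2}g,\;x+\Sigma^{1/2}g'}\big].
\]
Since $g$ and $g'$ are independent, $\bar p$ satisfies (\ref{eq:rect}). By Markov's inequality,
\[
\Pr\big[\|\Sigma^{1/2}(g-g')\|_2>r_0\big]\le2\tr(\Sigma)/r_0^2=1/25.
\]
So under $\bar p$, equal inputs are accepted and inputs at distance $2r$ are rejected, each with probability at least $\frac{24}{25}\cdot\frac23=0.64$.

By Lemma \ref{lem:reg}, we have $\int|f_x-\bar p_{x,x}|\,dQ\le0.12$ and $f_x\le e^{2\eps\|x-x'\|_K}f_{x'}$. Together with Lemma \ref{lem:rect}, this shows that Lemma \ref{lem:grad} applies to $f$ with $\rho=2r$. Let $\varphi$ be the vector it provides, and let $\psi=8r\varphi$. Then $\E[\psi\psi^\top]\in\mathcal H$.

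\emph{The second moment.} Differentiating the Gaussian density gives
\[
\Sigma^{1/2}\nabla f_x=\E\big[(g+g')\,q_{x+\Sigma^{1/2}g,\;x+\Sigma^{1/2}g'}\big].
\]
Apply Lemma \ref{lem:level} to the vector $(g,g')$ with $M=2^k+0.01$, and call the resulting mean $(v,v')$. Then
\[
\|\Sigma^{1/2}\nabla\ln f_x\|_2^2=\|v+v'\|_2^2\le2\big(\|v\|_2^2+\|v'\|_2^2\big)\le4\ln(M/f_x).
\]
Let $m_x=\int f_x\,dQ\ge0.88$. Since $t\mapsto t\ln(M/t)$ is concave and $Q$ is a probability measure,
\[
\int f_x\ln(M/f_x)\,dQ\le m_x\ln(M/m_x)\le k\,m_x.
\]
Integrating over $x\in B$ and normalizing, we get $\E[\varphi^\top\Sigma\varphi]\le4k$. Hence
\[
\E[\psi^\top W\psi]\le64r^2\cdot\frac{50}{r_0^2}\cdot4k=12800\,kD^2,
\]
which is (\ref{eq:goal}).
\end{proof}

\section{Private Hyperplane Sketch}\label{sec:hyper}
In this section and the next, $\varphi$ is a random vector with $\Delta_K(\varphi)\le R$ almost surely, and $N(z)=\E|\ip\varphi z|$. We first give the two-bit sketch. It uses a Poisson hyperplane tessellation \cite{SW}. Weighting a sign by the distance to the boundary of a random cell is an idea from metric embeddings \cite{Rao}, and is related to propose-test-release \cite{DL}.

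\subsection{Description of the (non-private) Hyperplane Partition}
Let $r=400R/\eps$ and $\gamma=2/r$. Let $(t_i)$ be a Poisson process of intensity $\gamma$ on $\R$, and attach to each point an independent copy $\varphi_i$ of $\varphi$. We say that $i$ \emph{separates} $x$ and $y$ if $1[\ip{\varphi_i}x>t_i]\ne1[\ip{\varphi_i}y>t_i]$. Since $\varphi$ is bounded, every pair is separated by finitely many indices. For a fixed pair, their number is Poisson with mean $\gamma N(x-y)$.

Let $\chi(x)=1$ if an even number of indices separate $x$ and $0$, and let $\chi(x)=-1$ otherwise. Then
\begin{equation}\label{eq:parity}
\Pr[\chi(x)\ne\chi(y)]=\tfrac12\big(1-e^{-2\gamma N(x-y)}\big).
\end{equation}

\subsection{The Private Sketch}
\begin{lemma}\label{lem:hyper}
There is an $\eps$-differentially private sketch with two bits per party that accepts if $N(x-y)\le r/100$ and rejects if $N(x-y)\ge r$, each with probability at least $2/3$.
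\end{lemma}
\begin{proof}
Let $G(x)=\min_i|\ip{\varphi_i}x-t_i|/R$ and $F(x)=\chi(x)G(x)$. We claim that $|F(x)-F(y)|\le\|x-y\|_K$. If $\chi(x)=\chi(y)$, this holds because $G$ is a minimum of 1-Lipschitz functions. Otherwise some $i$ separates $x$ and $y$, and
\[
G(x)+G(y)\le|\ip{\varphi_i}{x-y}|/R\le\|x-y\|_K.
\]
By Lemma \ref{lem:lap}, the sign of $F(x)+\eta$ with $\eta\sim\Lap(2/\eps)$ is $\eps/2$-differentially private for every seed. Each party sends two such bits, using two independent partitions. We accept if the two messages are equal.

For fixed $x$, the points $t_i-\ip{\varphi_i}x$ again form a Poisson process of intensity $\gamma$. So $G(x)$ is exponential with rate $2\gamma R$, and a released bit differs from $\chi(x)$ with probability
\[
\tfrac12\E\big[e^{-\eps G(x)/2}\big]\le2\gamma R/\eps=0.01.
\]
By (\ref{eq:parity}), the two parties' bits for one partition differ with probability at most $0.04$ if $N(x-y)\le r/100$, and with probability at least $0.47$ if $N(x-y)\ge r$. The error probabilities are at most $0.08$ and $0.53^2<1/3$.
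\end{proof}

Taking $\varphi$ to attain $\pi_1(K,Y)$ proves item 2 of Theorem \ref{thm:pi}. If $\varphi$ attains $\lambda_\kappa(K)$, then $\|z\|_2\le N(z)\le\kappa\|z\|_2$, and we get item 2 of Theorem \ref{thm:lambda}.

\section{Private Linear Sketch}\label{sec:linear}
Now assume that $\varphi$ is $\kappa$-length preserving. For a given $z$, the value $|\ip\varphi z|$ may be large only rarely. We therefore combine several copies of $\varphi$ using Cauchy weights, as in Indyk's $\ell_1$-sketch \cite{Ind}.

\subsection{Description of the (non-private) Transform}
Let $m=\lceil400\kappa^2\rceil$ and $\Lambda=200\ln(200m)$. Draw independent copies $\varphi_1,\dots,\varphi_m$ of $\varphi$ and independent standard Cauchy variables $C_1,\dots,C_m$. Define
\[
\psi=\frac1m\sum_{j=1}^mC_j\varphi_j\quad\text{if }\ \frac1m\sum_{j=1}^m|C_j|\le\Lambda,\qquad\text{and}\qquad\psi=0\quad\text{otherwise.}
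\]

\begin{lemma}\label{lem:row}
We always have $\Delta_K(\psi)\le\Lambda R$. For every $z$, with probability at least $0.66$,
\[
\|z\|_2/8\le|\ip\psi z|\le6\kappa\|z\|_2.
\]
\end{lemma}
\begin{proof}
The first claim is the triangle inequality. For the second, let $t=200m$. Some $|C_j|$ exceeds $t$ with probability at most $2m/(\pi t)<0.005$. Also $\E\big[|C_j|\,1[|C_j|\le t]\big]=\ln(1+t^2)/\pi\le\ln t$. By Markov's inequality, the condition in the definition of $\psi$ fails with probability at most $0.01$.

Let $L=\frac1m\sum_j|\ip{\varphi_j}z|$. Its mean lies between $\|z\|_2$ and $\kappa\|z\|_2$, and its variance is at most $\|z\|_2^2/400$. So $\|z\|_2/2\le L\le\frac32\kappa\|z\|_2$ with probability at least $0.99$. Given the $\varphi_j$, the sum $\frac1m\sum_jC_j\ip{\varphi_j}z$ is distributed as $LC$ for a standard Cauchy variable $C$. Finally, $\Pr[1/4\le|C|\le4]>0.68$.
\end{proof}

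\subsection{The Private Sketch}
Let $S$ have $n$ independent rows distributed as $\psi$, where $n=O(\log(1/\beta))$ is odd. Let $b=n\Lambda R/\eps$ and $\eta,\mu\sim\Lap(b)^n$. Define
\[
\hat E=8\Big(12b+\operatorname*{median}_{1\le i\le n}\big|(Sx+\eta)_i-(Sy+\mu)_i\big|\Big).
\]

\begin{lemma}\label{lem:linear}
The sketch $Sx+\eta$ is $\eps$-differentially private for every $S$. With probability at least $1-\beta$,
\[
\|x-y\|_2\le\hat E\le48\kappa\|x-y\|_2+O\big(R\log(2\kappa)\log(1/\beta)/\eps\big).
\]
\end{lemma}
\begin{proof}
Privacy follows from $\Delta_K(S)\le n\Lambda R$ and Lemma \ref{lem:lap}. We have $\Pr[|\eta_i-\mu_i|>12b]\le2e^{-6}<0.01$. By Lemma \ref{lem:row}, each of the $n$ independent terms therefore lies in $[\|z\|_2/8-12b,\ 6\kappa\|z\|_2+12b]$ with probability at least $0.65$. By Hoeffding's inequality, the median lies in this interval with probability at least $1-\beta$.
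\end{proof}

\subsection{Summing Up}
Given a protocol as in Theorem \ref{thm:main}, item 1 of Theorem \ref{thm:lambda} provides a $\kappa$-length preserving vector with $\kappa=120\sqrt kD$ and $R=16\eps r$. Inserting these values into Lemma \ref{lem:linear} proves Theorem \ref{thm:main}.

\section{Comparison}\label{sec:compare}
\subsection{Specific Neighboring Relations}
Let $w(K)=\E[\Delta_K(g)]$ be the Gaussian width of $K$, where $g$ is a standard Gaussian vector. Consider $\varphi=3g\cdot1[\Delta_K(g)\le10w(K)]$. By the Markov and Cauchy-Schwarz inequalities, $\E|\ip\varphi z|\ge3(\sqrt{2/\pi}-\sqrt{0.1})\|z\|_2\ge\|z\|_2$. Hence
\begin{equation}\label{eq:width}
\lambda_3(K)\le30\,w(K).
\end{equation}
We also use a consequence of H\"older's inequality: if $\E[Z^4]\le C\E[Z^2]^2$, then $\E[Z^2]\le C(\E|Z|)^2$.

\begin{proof}[Proof of Corollary \ref{cor:table}]
By Lemma \ref{lem:linear}, Theorem \ref{thm:pi} and Note \ref{note:gap}, it suffices to show that $\lambda_3(K)=O(A_K)$ and $\pi_1(K,\ell_2)=\Omega(A_K)$. For the lower bounds, let $\varphi$ dominate the Euclidean norm and have sensitivity at most $R$.

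\emph{Sign-symmetric bodies.} If $\sigma$ is a uniform sign vector, then $\sqrt3\sigma$ is $\sqrt3$-length preserving and has sensitivity at most $\sqrt3\max_{v\in K}\|v\|_1$. Conversely, for $v\in K$ we have $\|v\|_1\le\E\sum_j|\varphi_jv_j|\le R$, because all sign changes of $v$ lie in $K$.

\emph{Matrices.} Here $\Delta_K$ is the spectral norm, so $w(K)=O(\sqrt m)$ and (\ref{eq:width}) applies. Summing over an orthonormal basis of the symmetric matrices gives $m(m+1)/2\le\E\|\varphi\|_F^2\le mR^2$.

\emph{Marginals.} The body has at most $2^{tm}$ vertices, each of length $m^{t/2}$, so $w(K)=O(m^{(t+1)/2})$. For the lower bound, view $\varphi$ as a $t$-linear form, and let $a_2,\dots,a_t$ be independent uniform sign vectors. A $(t-1)$-linear form $Z$ in these vectors satisfies $\E[Z^4]\le3^{t-1}\E[Z^2]^2$. So for every realization of $\varphi$,
\[
\|\varphi\|_1\le m^{\frac{t-1}2}\sum_{i=1}^m\|\varphi(e_i,\cdot)\|_2
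\le(3m)^{\frac{t-1}2}\E_a\sum_{i=1}^m|\varphi(e_i,a_2,\dots,a_t)|\le(3m)^{\frac{t-1}2}R.
\]
Domination gives $\E\|\varphi\|_1\ge m^t$, and therefore $R=\Omega(m^{(t+1)/2})$.
\end{proof}

\begin{note}\label{note:gauss}
The bound (\ref{eq:width}) can be far from tight. Let $a_1,\dots,a_M\in\{\pm1\}^d$ be a 4-wise independent sample space with $M=O(d^2)$ \cite{ABI}, and let $K=\{v:\max_j|\ip{a_j}v|\le1\}$. A uniformly chosen $\sqrt3a_j$ shows that $\lambda_3(K)\le\sqrt3$. In contrast, with high probability a Gaussian row has sensitivity $\Delta_K(g)\ge\|g\|_2^2/\max_j|\ip{a_j}g|=\Omega(\sqrt{d/\log d})$.
\end{note}

\begin{note}
Theorem \ref{thm:pi} turns classical facts about summing norms \cite{DJT} into statements about privacy. Grothendieck's theorem says that $\pi_1(K,Y)=O(1)$ if $K$ is the $\ell_1$-ball and $\|z\|_Y=\|Tz\|_2$, for any matrix $T$ whose columns have length at most 1. So $\Gap(0,O(1/\eps))$ is solvable for all these norms. On the other hand, $\pi_1(K,Y)\ge\sqrt d$ whenever $K$ is the unit ball of $Y$. So pure privacy in the norm being estimated costs additive error $\Omega(\sqrt d/\eps)$, for every norm.
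\end{note}

\subsection{Small Versus Large Sketches}
For the bodies in Corollary \ref{cor:table}, size does not affect the order of the error. For other bodies it does.

\begin{proposition}\label{prop:size}
For every $\kappa\ge2$ and every sufficiently large even $d$, there is a body $K$ with $\lambda_{\kappa/2}(K)=\Omega((d/\log d)^{1/4})$ for which an $\eps$-differentially private sketch of size $O(\kappa^4)$ solves $\Gap(r/2,r)$ with $r=O(\kappa^5/\eps)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:size}.\end{proof}

For this body, Theorem \ref{thm:lambda} shows that protocols with at most $(\kappa/480)^2$ bits need $r$ polynomial in $d$, while $O(\kappa^4)$ bits make $r$ independent of $d$. In particular, the factor $\sqrt k$ in Theorem \ref{thm:lambda} cannot be replaced by $o(k^{1/4})$. We leave the best exponent open.

\subsection{Laplacian Versus Gaussian Noise}
Let $K$ be the $\ell_2$-ball, for which the optimal error under pure privacy is $\Theta(\sqrt d/\eps)$. With approximate privacy, each party may instead add Gaussian noise of standard deviation $\sigma=O(\sqrt{\log(1/\delta)}/\eps)$ to every coordinate of its input \cite{DR}. The debiased squared distance has variance $8\sigma^2\|z\|_2^2+8\sigma^4d$, so the additive error is $O(\sigma d^{1/4})$. This is optimal among sketches, up to the factor $\sqrt{\log(1/\delta)}$.

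\begin{proposition}\label{prop:approx}
Let $K$ be the $\ell_2$-ball, $\eps\le10^{-3}$ and $\delta\le\eps^2$. Every $(\eps,\delta)$-differentially private sketch for $\Gap(0,r)$, of any finite size, has $r=\Omega(d^{1/4}/\eps)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:approx}.\end{proof}

Here it matters that privacy holds for every seed. If $S$ has $O(1)$ Gaussian rows and $v\in K$ is fixed, then $\|Sv\|_1=O(\sqrt{\log(1/\delta)})$ except with probability $\delta$. So if $\delta$ may absorb the choice of $S$, then error $O(\sqrt{\log(1/\delta)}/\eps)$ is possible. The two readings of the definition, whose difference is stressed in \cite{Sta}, are thus polynomially far apart.

\subsection{Other Distances}
Theorem \ref{thm:main} does not extend to all norms, even under the neighboring relation of \cite{Sta}.

\begin{proposition}\label{prop:l1}
Let $K$ be the $\ell_1$-ball, measure distance in $\ell_1$, and let $\eps\le1/20$.
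\begin{enumerate}
\item For some constant $D$, an $\eps$-differentially private sketch of size $O(1)$ solves $\Gap(r/D,r)$ with $r=O(\sqrt d/\eps)$. No $\eps$-differentially private protocol achieves $r=o(\sqrt d/\eps)$.
\item For every $D>1$, a linear Laplace sketch for $\Gap(r/D,r)$, with any number of rows, has $r=\Omega\big(d^{3/4}/(\eps\sqrt D)\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:l1}.\end{proof}

\appendix
\section{Omitted Proof for Sketch Size}\label{app:size}
We first record how random Fourier features \cite{RR} shorten a real-valued sketch. This is post-processing, so it preserves privacy.

\begin{lemma}\label{lem:bits}
Let $T>0$ and $0<\alpha<1$. Parties holding vectors $u$ and $u'$ can each send $O(\alpha^{-2})$ bits from which $\min\{\|u-u'\|_2^2,T^2\}$ is estimated within $\alpha T^2$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
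Draw a public standard Gaussian vector $g$ and a public uniform angle $\theta$. The first party sends a random sign with mean $\cos(\ip gu/T+\theta)$, and the second does the same with $u'$. The product of the signs has mean $\frac12\exp(-\|u-u'\|_2^2/(2T^2))$. Average $O(\alpha^{-2})$ copies, clip the average to $[\frac12e^{-1/2},\frac12]$, and invert. The inverse of $t\mapsto\frac12e^{-t/2}$ is Lipschitz on this interval.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
Let $d=2m$, and write $z=(z_0,z_1)$ with $z_0,z_1\in\R^m$. For $1\le j\le m^{10}$, draw independent uniform vectors $a_j,b_j,c_j\in\{\pm1\}^m$. By Hoeffding's inequality and a union bound, we can fix an outcome with two properties:
\begin{itemize}
\item Any two of these $3m^{10}$ vectors have inner product at most $\xi m$ in absolute value, where $\xi=O(\sqrt{\log m/m})$.
\item Every product of between one and four distinct coordinates of $(a_j,b_j,c_j)$ has average over $j$ at most $m^{-4}$ in absolute value.
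\end{itemize}
For uniform $j$ and a unit vector $w$, the second property shows that $\ip{(a_j,b_j)}w$ has second moment $1\pm2m^{-3}$ and fourth moment at most 4. The same holds for $c_j$. Let $K$ be the set of $v$ with $|\ip{(a_j,\kappa b_j)}v|\le1$ and $|\ip{(0,\kappa c_j)}v|\le1$ for all $j$.

\emph{The bound on $\lambda_{\kappa/2}$.} By duality, a vector $\varphi=(\varphi_0,\varphi_1)$ of sensitivity at most $R$ can be written as $\sum_j\alpha_j(a_j,\kappa b_j)+\sum_j\alpha'_j(0,\kappa c_j)$ with $\|\alpha\|_1+\|\alpha'\|_1\le R$. The first property gives
\[
\|\varphi_0\|_2^2\le m\big(\|\alpha\|_2^2+\xi R^2\big),\qquad\kappa^{-2}\|\varphi_1\|_2^2\ge m\big(\|\alpha\|_2^2-\xi R^2\big).
\]
If $\varphi$ is $\kappa/2$-length preserving, then $\E\|\varphi_0\|_2^2\ge m$ and $\E\|\varphi_1\|_2^2\le m\kappa^2/4$. Hence $3/4\le2\xi R^2$, as required.

\emph{The sketch.} Let $U=\|z_0\|_2^2+\kappa^2\|z_1\|_2^2$ and $V=\kappa^2\|z_1\|_2^2$, so that $\|z\|_2^2=U-(1-\kappa^{-2})V$. Fix a small constant $c>0$. Sample $n=O(\kappa^4)$ rows from each of the two families defining $K$, add noise $\Lap(2n/\eps)$ to each entry, and divide by $\sqrt n$. This is $\eps$-differentially private.

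Let $u$ and $v$ be the differences between the two parties' vectors for the two families. By Chebyshev's inequality, for a suitable $r=O(\kappa^5/\eps)$ we have, with probability at least $0.9$,
\[
\big|\|u\|_2-\sqrt U\big|\le c\sqrt U/\kappa^2+cr/\kappa,\qquad\big|\|v\|_2-\sqrt V\big|\le c\sqrt V/\kappa^2+cr/\kappa.
\]
Apply Lemma \ref{lem:bits} with $T=2\kappa r$ and $\alpha=c/\kappa^2$ to both families, and call the estimates $\hat U$ and $\hat V$. This takes $O(\kappa^4)$ bits. Accept if $\hat U\le\kappa^2r^2$ and $\hat U-(1-\kappa^{-2})\hat V\le r^2/2$.

Assume that all these estimates hold. If $U\ge2\kappa^2r^2$, then $\|z\|_2>r$ and the first test rejects. Otherwise $V\le U<2\kappa^2r^2$, so $\hat U$ and $\hat V$ are within $O(c)r^2$ of $U$ and $V$. In that case both tests pass if $\|z\|_2\le r/2$, and the second fails if $\|z\|_2\ge r$.
\end{proof}

\section{Omitted Proof for Approximate Privacy}\label{app:approx}
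We use correlated Gaussian inputs, as in lower bounds for correlation estimation \cite{HLPS}. We also need Kirszbraun's theorem \cite{Kir}: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Fix the seed, and let $p_x$ be the vector of probabilities of the first party's messages. For numbers $p\ge p'\ge0$,
\[
(\sqrt p-\sqrt{p'})^2\le2(e^{\eps/2}-1)^2p'+2\max\{p-e^\eps p',0\}.
\]
Summing over messages gives $\|\sqrt{p_x}-\sqrt{p_{x'}}\|_2^2\le\eps^2+4\delta\le9\eps^2$ for neighboring $x,x'$. So $x\mapsto\sqrt{p_x}$ is $6\eps$-Lipschitz on a maximal 1-separated subset of $\R^d$. Extend it from this subset by Kirszbraun's theorem, project onto the unit ball, and convolve with a narrow smooth kernel. We obtain a smooth $6\eps$-Lipschitz map $u$ with $\|u(x)\|_2\le1$ and $\|u(x)-\sqrt{p_x}\|_2\le10\eps$ for all $x$. Define $v$ in the same way for the second party.

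Let $\mathcal A$ be the set of accepted pairs of messages, and put $G(x,y)=\sum_{(a,b)\in\mathcal A}u_a(x)^2v_b(y)^2$. Then $G$ is within $40\eps$ of the acceptance probability. The Jacobians $J_u$ and $J_v$ have rank at most $d$ and spectral norm at most $6\eps$. By the Cauchy-Schwarz inequality,
\[
\Big|\sum_{i=1}^d\partial_{x_i}\partial_{y_i}G\Big|=4\Big|\sum_{(a,b)\in\mathcal A}u_av_b\,(J_uJ_v^\top)_{ab}\Big|\le4\|J_uJ_v^\top\|_F\le144\eps^2\sqrt d.
\]
Let the pairs $(x_i,y_i)$ be independent centered Gaussians with variances $\sigma^2=10^4r^2/d$ and correlation $t$. Gaussian integration by parts gives $\frac d{dt}\E[G]=\sigma^2\E\sum_i\partial_{x_i}\partial_{y_i}G$. So the acceptance probabilities at $t=1$ and $t=0$ differ by at most $80\eps+144\sigma^2\eps^2\sqrt d$. This holds for every seed, and hence on average.

At $t=1$ we have $x=y$. At $t=0$ we have $\|x-y\|_2\ge r$ with probability at least $0.98$. The difference is therefore at least $1/3-0.02$, which gives $r^2=\Omega(\sqrt d/\eps^2)$.
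\end{proof}

\section{Omitted Proofs for $\ell_1$-Distance}\label{app:l1}
\begin{proof}[Proof of Proposition \ref{prop:l1}, item 1]
We use a random version of Assouad's embedding of the line \cite{Ass}. Let $h=1/(\eps\sqrt d)$ and $h_l=2^lh$. With public independent uniform angles $\theta_{jl}$, define
\[
F(x)=\sum_{j=1}^d\sum_{l\ge0}\sqrt{h_l}\,\big(\cos(x_j/h_l+\theta_{jl})-\cos\theta_{jl}\big).
\]
Since $\sum_lh_l^{-1/2}\le4/\sqrt h$, the series converges, and $F$ has sensitivity at most $4/\sqrt h$ for every seed.

The difference $F(x)-F(y)$ is a sum of independent terms of the form $2\sqrt{h_l}\sin(z_j/(2h_l))\sin\theta'_{jl}$, with $\theta'_{jl}$ uniform. Its variance is $V=\sum_{j,l}2h_l\sin^2(z_j/(2h_l))$. Coordinate $j$ contributes at most $\sum_l\min\{2h_l,z_j^2/(2h_l)\}\le4|z_j|$. If $|z_j|\ge h$, the term with $h_l\le|z_j|<2h_l$ contributes at least $|z_j|/5$. Thus
\[
(\|z\|_1-dh)/5\le V\le4\|z\|_1.
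\]
Release a constant number of independent copies of $F$ by the Laplace mechanism. The noise has variance $O(1/(\eps^2h))=O(\sqrt d/\eps)$, and also $dh=\sqrt d/\eps$. Each noisy difference is a sum of independent symmetric variables of bounded kurtosis. So the mean square of the noisy differences estimates $V$ plus the noise variance within a factor 2, with probability at least $0.9$. Lemma \ref{lem:bits} now gives a sketch of constant size for the gap problem.

For the lower bound, let $\varphi$ dominate $\ell_1$ with $\|\varphi\|_\infty\le R$. Averaging over $z\in\{\pm1\}^d$ gives $d\le\E\|\varphi\|_2\le R\sqrt d$. Apply Theorem \ref{thm:pi}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:l1}, item 2]
Let $h=r/d$ and $M=\lceil100D\rceil$. In the \emph{far} distribution, the coordinates of $z$ are independent and uniform in $\{\pm h\}$, so $\|z\|_1=r$. In the \emph{near} distribution, they are independent, equal to each of $\pm Mh$ with probability $1/(2M^2)$, and 0 otherwise. Then $\|z\|_1\le r/D$ with probability at least $0.99$. Let $y$ be uniform in $\{h,2h,\dots,Lh\}^d$ and let $x=y+z$. The acceptance probabilities in the two cases must differ by at least $0.32$.

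Fix $S$, and let $g(x,y)$ be the acceptance probability. Fix a coordinate $j$, and write $\partial^2_tH(z)=H(z+te_j)+H(z-te_j)-2H(z)$. The first and second derivatives of the density of $\Lap(b)$ are signed measures of total variation $1/b$ and $2/b^2$. So the second difference of the density of $\Lap(b)^n$ along a vector $w$ has $L_1$-norm at most $2\|w\|_1^2/b^2$. Since $\|Se_j\|_1\le\eps b$, applying $\partial^2_t$ in $x$ and $\partial^2_{t'}$ in $y$ to $g$ gives a function bounded by $4\eps^4t^2t'^2$.

Let $H(z)=\E_y[g(y+z,y)]$. For an integer $i\ge1$, shifting $z$ by $\pm ihe_j$ has the same effect as shifting the second argument of $g$ by $\mp ihe_j$, up to an error $O(i/L)$. Hence
\[
|\partial^2_{ih}\partial^2_hH|\le4\eps^4h^4i^2+O(i/L).
\]
Switching coordinate $j$ from the far to the near distribution changes $\E[H]$ by an average of values of
\[
\frac1{2M^2}\partial^2_{Mh}H-\frac12\partial^2_hH=\frac1{2M^2}\sum_{i=1}^{M-1}(M-i)\,\partial^2_{ih}\partial^2_hH.
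\]
This is at most $\eps^4h^4M^2+O(M/L)$ in absolute value. Sum over $j$, average over $S$, and let $L\to\infty$. We get $d\eps^4h^4M^2\ge0.32$, so $r=dh=\Omega\big(d^{3/4}/(\eps\sqrt D)\big)$.
\end{proof}

\end{document}
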